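\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\JS}{J^{\gamma}_{\mathrm{S^3P}}}
\newcommand{\JM}{J_{\mathrm{MCMP}}}

\title{A Short Proof of the Game Solution to the\\
Stochastic Shortest Path Problem with Failure Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of Otsubo (2024) on
stochastic shortest paths with a bound on the failure probability.
That result reduces a discounted form of the constraint to a two-person zero-sum
game, exchanges the minimum and the maximum in the game, and approaches the optimum
by mixing two deterministic policies.
Our proof rests on one inequality.
If the two policies are best responses at distance $\delta$ from the worst prior,
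then their best mixture costs at most $1/(1-2\delta)$ times the max--min value.
The inequality follows from the non-negativity of the costs, and no minimax,
separation or extreme point theorem is needed.
The proof also shows that the optima exist, and it covers the case of a degenerate
worst prior.
\end{abstract}

\section{Introduction}\label{sec1}
In a stochastic shortest path problem (SSP), a Markov decision process (MDP) is
steered to a terminal state at the least expected cost \citep{BT96}.
The classical theory requires a policy that terminates with probability 1.
Such a policy may not exist when there are dead-ends, that is, states from which
termination is impossible.
The cost must then be weighed against the probability of failure.

\citet{KMW12} attached penalties to dead-ends.
\citet{TK12} introduced the criterion S$^3$P, which averages the cost over
successful episodes.
\citet{TTT17} introduced the criterion MCMP, which charges failed episodes as well.
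Both criteria were posed over the safest policies.
\citet{Ots24} instead admitted failure up to a threshold $\epsilon$, and replaced the
failure probability by a discounted upper bound.
The main result of that paper is the solution of this problem by a zero-sum game and
a Bayesian adaptive MDP (BAMDP).
It is stated in four parts: the reduction to the game (Theorems 5 and 6 there), the
min--max equality (Theorem 7), and the convergence of a mixture of two deterministic
policies (Theorem 8).
We prove all four.
The numerical scheme that Section 3.5 of that paper adds under further assumptions is
not treated here.

Optimal mixtures have a long history.
\citet{BR85} and \citet{Sen91} handled one constraint by combining policies from the
two sides of a critical Lagrange multiplier.
\citet{SFLSL23} used this method for chance constraints on a finite horizon.
For several constraints or objectives, the known proofs use convex geometry
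\citep{FS96,PZ24,MR25}.
In particular, \citet{LJC26} obtained optimal mixtures of $k+1$ deterministic Markov
policies for $k$ constraints in general nonstationary models, through the extreme
points of a compact set of state-action flows and a theorem of Dubins.
The closest argument to ours is the one in \citet{Ots24}.
It obtains the reduction through several proofs by contradiction.
It obtains the other two parts from the minimax theorem for matrix games, concavity,
and a bound on the slopes of two lines that vary with a perturbation $\delta$.
It presupposes that the optima exist and that the worst prior is an interior point.

We keep Otsubo's game and Otsubo's two perturbed policies.
The simplification is to bound the error of their mixture by the cost of that same
mixture.
This removes the matrix game theorem, the concavity argument, the slope bound and the
restriction to interior points.
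The reduction is then read off from a single equivalence.
The two lemmas that we need are standard, and we prove them in full.
Passing to limits of deterministic policies is part of the multiplier method cited
above, and the argument for greedy policies comes from negative dynamic programming
\citep{Str66}.

Section~\ref{sec2} sets up the problem and Section~\ref{sec3} states the theorems.
Section~\ref{sec4} works through a small example, and Section~\ref{sec5} concludes.
The proofs are in Appendixes~\ref{secA}, \ref{secB} and \ref{secC}.

\section{Constrained SSP Problem}\label{sec2}
\subsection{Model}
The state set $\mathcal X$ and the action set $\mathcal C$ are finite, and the
disturbance set $\mathcal W$ is countable.
After action $u$ in state $x$, a disturbance $w$ is drawn from $p(\cdot|x,u)$, the
state moves to $f(x,u,w)$, and a cost $g(x,u,w)\ge0$ with finite mean is paid.
The terminal state $0$ is absorbing and costs nothing.
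Let $r_t$ be the cost accumulated before time $t$, and let $\tau\le\infty$ be the
first time at which $x_t=0$.
We fix an initial state $x_0\ne0$, since there is nothing to optimize from $0$.

As in \citet{Ots24}, the state is augmented in one of two ways.
\begin{itemize}
\item[(S)] The augmented state is $y_t=(x_t,r_t)$, and the action set is
$\mathcal U=\mathcal C$.
\item[(M)] The augmented state is $y_t=(x_t,i_t)$, with a label
$i_t\in\{\mathsf s,\mathsf f\}$ and $i_0=\mathsf s$.
The action set is $\mathcal U=\mathcal C\times\{\mathsf s,\mathsf f\}$.
An action with second component $\mathsf f$ \emph{declares failure}, which makes the
label $\mathsf f$ at all later times.
\end{itemize}
Each $r_t$ is a finite sum of values of $g$.
Hence, in both cases, we have an MDP on a countable set $\mathcal Y$ with a finite
action set $\mathcal U$.
We write $P(y'|y,u)$ for its transition probabilities.

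\subsection{Policy}
Let $\Pi$ be the set of all policies, which may randomize and may use all past
states, actions and costs.
Let $\mathcal D$ be the set of deterministic Markov policies $d=(d_0,d_1,\dots)$,
where $d_t:\mathcal Y\to\mathcal U$.
We put
\[
\mathcal Z=\mathcal D\times\mathcal D\times[0,1].
\]
The \emph{mixture} $z=(d,e,q)\in\mathcal Z$ follows $d$ throughout with probability
$q$, and $e$ throughout otherwise.
We regard it as a member of $\Pi$.
Indeed, the coin can be tossed when $d$ and $e$ first disagree, and from then on the
history records its outcome.

\subsection{Objective Functions}
The objective cost of a policy is
\[
A(\pi)=E^{\pi}\Bigl\{\sum_{t=0}^{\infty}G(y_t,u_t)\Bigr\}\in[0,\infty],
\]
where $G(y,u)\in[0,\infty)$ is the mean of the following one stage cost.
In case (S), the cost is $r_{t+1}$ on the step that enters the terminal state and is
zero on all other steps.
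Thus $A(\pi)=E^{\pi}\{r_\tau 1_{\{\tau<\infty\}}\}$.
In case (M), the cost is $g$ while the label is $\mathsf s$, is 1 at $(0,\mathsf f)$,
and is zero elsewhere.
Thus a false declaration of failure is infinitely expensive.
The function $A$ is called $J_{obj}$ in \citet{Ots24}.
Section 3.1.2 of that paper identifies it with the MCMP objective in case (M), and we
take $\JM=A$ as the definition.

\subsection{Constraint}
We fix $\gamma\in(0,1)$ and $\epsilon>0$, with $\epsilon<1$ in case (S).
Let $h(y)=1-\gamma$ if the first component of $y$ is not $0$, and $h(y)=0$ otherwise.
The constraint cost, called $L_d^\gamma$ or $J_{cond}$ in \citet{Ots24}, is
\[
B(\pi)=E^{\pi}\Bigl\{\sum_{t=0}^{\infty}\gamma^t h(y_t)\Bigr\}
      =1-E^{\pi}\{\gamma^{\tau}\}\in[1-\gamma,1].
\]
It decreases to the failure probability as $\gamma\uparrow1$.
A policy is \emph{feasible} if $B(\pi)\le\epsilon$.
The \emph{approximate problem} is to minimize, over the feasible policies, the
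function $\JS=A/(1-B)$ in case (S) and the function $\JM=A$ in case (M).
In both cases we put
\[
m(\epsilon)=\inf\{A(\pi)\mid\pi\in\Pi,\ B(\pi)\le\epsilon\}.
\]
We use the conventions $\inf\emptyset=\infty$ and $0\cdot\infty=0$.
Lemma~\ref{l:compact} will turn infima into minima.

\begin{lem}\label{l:compact}
In the product topology, $\mathcal Z$ is compact and metrizable, and $A$ and $B$ are
lower semicontinuous on $\mathcal Z$.
\end{lem}

\section{Solution to the Approximate Problem}\label{sec3}
\subsection{Two-Person Zero-Sum Game}
For $c\ge0$, let $\eta=\eta(\epsilon;c)$ be $c(1-\epsilon)$ in case (S) and $c$ in
case (M), and let $\kappa=\eta/\epsilon$.
As $c$ varies, $\kappa$ takes every value in $[0,\infty)$.
One player chooses a policy, and the other chooses the prior weight $a\in[0,1]$ of
the objective.
The first player pays
\[
J(a,\pi)=aA(\pi)+(1-a)\kappa B(\pi).
\]
We define
\[
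F(\pi)=\max_{a\in[0,1]}J(a,\pi)=\max\{A(\pi),\kappa B(\pi)\},
\qquad
J^*(a)=\inf_{\pi\in\Pi}J(a,\pi).
\]

\subsection{Derivation of $J^*$}\label{sec3-2}
For fixed $a$, the payment $J(a,\pi)$ is the expected sum of the costs
\[
\ell_t(y,u)=aG(y,u)+(1-a)\kappa\gamma^t h(y)\ge0.
\]
Let $V_t(y)\in[0,\infty]$ be the infimum, over all policies, of the expected sum of
these costs when the process starts in $y$ at time $t$.
We call $d\in\mathcal D$ \emph{greedy for $a$} if, for all $t$ and $y$, the action
$d_t(y)$ minimizes
\[
Q_t(y,u)=\ell_t(y,u)+\sum_{y'}P(y'|y,u)V_{t+1}(y').
\]
Greedy policies exist because $\mathcal U$ is finite.

This is Otsubo's BAMDP with the weights left unnormalized.
Dividing $V_t(y)$ by $a+(1-a)\gamma^t$ gives the BAMDP value at the state $y$ and the
posterior $a/(a+(1-a)\gamma^t)$.
A positive factor does not change the minimizing actions, so the policies constructed
in Section 3.4 of \citet{Ots24} are greedy.\footnote{We read formula (21) of that
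paper as the Bellman equation of the BAMDP, in which the one stage cost is weighted by
its probability only once.
In case (M), that formula also prunes some actions.
For $a>0$ the pruning always retains a minimizer of $Q_t$.
Indeed, $V_t(x,\mathsf f)$ equals $(1-a)\kappa\gamma^t$ if some policy avoids $0$
almost surely from $x$ (an \emph{attention state}), and equals $\infty$ otherwise.
At an attention state with label $\mathsf f$, the retained action keeps the process
among the attention states and is therefore a minimizer.
At a non-attention state, every action reaches a non-attention state with positive
probability, so $Q_t=\infty$ whenever the next label is $\mathsf f$.
No other actions are pruned.}
Lemma~\ref{l:greedy} shows that they are best responses.

\begin{lem}\label{l:greedy}
\textup{(i)} If $d$ is greedy for $a$, then $J(a,d)=J^*(a)$.
\textup{(ii)} Some $\pi_0\in\mathcal D$ minimizes $B$ over $\Pi$ and has
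$A(\pi_0)<\infty$.
\end{lem}

For each $a\in(0,1]$, let $\pi_a$ be an arbitrary greedy policy for $a$.
Since $aA(\pi_a)\le J^*(a)\le J(a,\pi_0)$, we have
\begin{equation}\label{e:best}
J(a,\pi_a)=J^*(a)\quad\text{and}\quad A(\pi_a)<\infty
\qquad\text{for all }a\in[0,1].
\end{equation}

Theorem~\ref{t:game} gives the central inequality and the min--max equality.
Equation~(\ref{e:minmax}) is Otsubo's Theorem 7, here without a lower bound on $c$.

\begin{thm}\label{t:game}
For every $c\ge0$, the function $J^*$ attains a finite maximum $v$.
Let $a^*$ be any maximizer, let $0<\delta<1/2$, and put
$a^-=\max\{a^*-\delta,0\}$ and $a^+=\min\{a^*+\delta,1\}$.
Let $z^*_\delta$ minimize $F$ among the mixtures of $\pi_{a^-}$ and $\pi_{a^+}$.
Then
\begin{equation}\label{e:key}
v\le F(z^*_\delta)\le\frac{v}{1-2\delta}.
\end{equation}
Moreover,
\begin{equation}\label{e:minmax}
\min_{\pi\in\Pi}\max_{a\in[0,1]}J(a,\pi)=\max_{a\in[0,1]}\min_{\pi\in\Pi}J(a,\pi),
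\end{equation}
and the minimum on the left is attained in $\mathcal Z$.
\end{thm}

\subsection{Derivation of Optimal Cost}
Let $\pi^*_{c,\epsilon}$ denote any minimizer of $F$ over $\Pi$ for the parameters
$c$ and $\epsilon$.
The critical parameter is
\begin{equation}\label{e:cstar}
c^*(\epsilon)=\inf\Bigl\{c>0\Bigm|\min_{\pi\in\Pi}F(\pi)\le\eta(\epsilon;c)\Bigr\}.
\end{equation}
Theorem~\ref{t:cost} shows that it determines the optimal cost.
Equations~(\ref{e:S}) and (\ref{e:M}) are Otsubo's Theorems 5 and 6.

\begin{thm}\label{t:cost}
Suppose that a feasible policy exists.
Then both $m(\epsilon)$ and the optimum of the approximate problem are finite and are
attained in $\mathcal Z$.
In case (S), the function $c^*$ attains its minimum on $(0,\epsilon]$, and every
minimizer $\epsilon^*$ satisfies
\begin{equation}\label{e:S}
\min_{B(\pi)\le\epsilon}\JS(\pi)
=\min_{\epsilon'\in(0,\epsilon]}c^*(\epsilon')
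=\frac{A(\pi^*_{c^*(\epsilon^*),\epsilon^*})}{1-\epsilon^*}.
\end{equation}
In case (M),
\begin{equation}\label{e:M}
\min_{B(\pi)\le\epsilon}\JM(\pi)=A(\pi^*_{c^*(\epsilon),\epsilon})=c^*(\epsilon).
\end{equation}
\end{thm}

In case (M), the members of $\mathcal Z$ do not use $r_t$.
Hence some optimal policy ignores the accumulated cost.

\subsection{Derivation of Optimal Policy}
Theorem~\ref{t:policy} shows that the mixtures of Theorem~\ref{t:game} approach the
constrained minimum of $A$.
The limit is Otsubo's Theorem 8, and the two explicit bounds are additions.

\begin{thm}\label{t:policy}
Suppose that a feasible policy exists, and let $c=c^*(\epsilon)$.
Then, in both cases,
\[
\lim_{\delta\to0}A(z^*_\delta)=m(\epsilon).
\]
Moreover, $A(z^*_\delta)\le m(\epsilon)/(1-2\delta)$, and
$B(z^*_\delta)\le\epsilon/(1-2\delta)$ if $m(\epsilon)>0$.
\end{thm}

Our statements make two points of \citet{Ots24} explicit.
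First, that paper takes $c$ to be positive, as in (\ref{e:cstar}), although its
displayed definition of $c^*$ also admits $c=0$.
Second, its Theorem 8 does not name the value of $c$, which we take to be
$c^*(\epsilon)$.
The next section shows that both readings are necessary.

\section{Route Selection with a Dead-End}\label{sec4}
\subsection{Problem Settings}
A robot chooses once between two routes.
The safe route costs 1 and reaches the terminal state in one step.
The risky route costs nothing and leads in one step to the terminal state or to a
cost-free dead-end, each with probability $1/2$.
We consider case (M) with $\gamma=4/5$ and $\epsilon=2/5$.

\subsection{Solutions}
Declaring failure saves nothing here, so a policy is described by the probability $q$
of taking the safe route.
Then $A=q$, $B=(3-2q)/5$ and $F=\max\{q,c(3/2-q)\}$.
The policy is feasible exactly when $q\ge1/2$, so $m(\epsilon)=c^*(\epsilon)=1/2$.
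For $0<c<2$, the worst prior is $a^*=c/(1+c)$.
The best response is the safe route below $a^*$ and the risky route above it.
Hence $z^*_\delta$ has $q=3c/(2+2c)$.

\subsection{Results and Discussion}
At $c=1/2$, the mixture has $q=1/2$ and is optimal.
It costs half as much as the best feasible deterministic policy.
At $c=1$, it has $A=3/4$ for every $\delta$, so Theorem~\ref{t:policy} does not
extend to $c>c^*(\epsilon)$.
At $c=0$, the infeasible risky route has $F=0=\eta$.
Admitting $c=0$ in (\ref{e:cstar}) would therefore give $c^*(\epsilon)=0$ and make
(\ref{e:M}) false.

\section{Conclusion}\label{sec5}
First, we bounded the cost of a mixture of two best responses by $v/(1-2\delta)$.
Second, we let $\delta$ tend to zero and obtained the min--max equality with an
exactly optimal mixture.
Finally, we read off the optimal costs for both objective functions and the
convergence of Otsubo's mixed policy.

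\begin{thebibliography}{99}

\bibitem[Bertsekas and Tsitsiklis(1996)]{BT96}
Bertsekas, D.~P. and Tsitsiklis, J.~N. (1996).
\emph{Neuro-Dynamic Programming}. Athena Scientific.

\bibitem[Beutler and Ross(1985)]{BR85}
Beutler, F.~J. and Ross, K.~W. (1985).
Optimal policies for controlled Markov chains with a constraint.
\emph{Journal of Mathematical Analysis and Applications}, 112:236--252.

\bibitem[Feinberg and Shwartz(1996)]{FS96}
Feinberg, E.~A. and Shwartz, A. (1996).
Constrained discounted dynamic programming.
\emph{Mathematics of Operations Research}, 21(4):922--945.

\bibitem[Kolobov et~al.(2012)]{KMW12}
Kolobov, A., Mausam, and Weld, D.~S. (2012).
A theory of goal-oriented MDPs with dead ends. In \emph{Proceedings of UAI}.

\bibitem[L\'opez-Caro et~al.(2026)]{LJC26}
L\'opez-Caro, \'A., Jonsson, A., and Calvo-Fullana, M. (2026).
A convex analytic theory for nonstationary constrained Markov decision processes with
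Borel spaces. arXiv:2612.38091.

\bibitem[Main and Randour(2025)]{MR25}
Main, J.~C.~A. and Randour, M. (2025).
Mixing any cocktail with limited ingredients: On the structure of payoff sets in
multi-objective MDPs and its impact on randomised strategies. arXiv:2502.18296.

\bibitem[Otsubo(2024)]{Ots24}
Otsubo, R. (2024).
Stochastic shortest path problem with failure probability. arXiv:2409.16672.

\bibitem[Piunovskiy and Zhang(2024)]{PZ24}
Piunovskiy, A. and Zhang, Y. (2024).
Extreme occupation measures in Markov decision processes with an absorbing state.
\emph{SIAM Journal on Control and Optimization}, 62(1):65--90.

\bibitem[Schmid et~al.(2023)]{SFLSL23}
Schmid, N., Fochesato, M., Li, S.~H.~Q., Sutter, T., and Lygeros, J. (2023).
Computing optimal joint chance constrained control policies. arXiv:2312.10495.

\bibitem[Sennott(1991)]{Sen91}
Sennott, L.~I. (1991).
Constrained discounted Markov decision chains.
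\emph{Probability in the Engineering and Informational Sciences}, 5:463--475.

\bibitem[Strauch(1966)]{Str66}
Strauch, R.~E. (1966).
Negative dynamic programming.
\emph{Annals of Mathematical Statistics}, 37:871--890.

\bibitem[Teichteil-K\"onigsbuch(2012)]{TK12}
Teichteil-K\"onigsbuch, F. (2012).
Stochastic safest and shortest path problems. In \emph{Proceedings of AAAI}.

\bibitem[Trevizan et~al.(2017)]{TTT17}
Trevizan, F., Teichteil-K\"onigsbuch, F., and Thi\'ebaux, S. (2017).
Efficient solutions for stochastic shortest path problems with dead ends.
In \emph{Proceedings of UAI}.

\end{thebibliography}

\appendix
\section{Proofs of Lemmas~\ref{l:compact} and \ref{l:greedy}}\label{secA}
\subsection{Proof of Lemma~\ref{l:compact}}
The set $\mathcal D$ is a countable product of finite sets, so $\mathcal Z$ is
compact and metrizable.
The probability of a finite path $(y_0,u_0,\dots,y_t,u_t)$ under $d\in\mathcal D$
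depends on only finitely many coordinates of $d$.
Its probability under $z\in\mathcal Z$ is therefore continuous in $z$.
Both $A(z)$ and $B(z)$ are countable sums of such probabilities with non-negative
coefficients.
Hence they are suprema of continuous functions. \qed

\subsection{Proof of Lemma~\ref{l:greedy}}
(i) A policy that starts in $y$ at time $t$ with the action $u$ costs at least
$Q_t(y,u)$.
Hence $V_t(y)\ge\min_uQ_t(y,u)=Q_t(y,d_t(y))$.
Applying this $n$ times and using $V_n\ge0$, we get
\[
J^*(a)=V_0(y_0)\ge E^{d}\Bigl\{\sum_{t<n}\ell_t(y_t,u_t)\Bigr\}.
\]
The right side increases to $J(a,d)$.

(ii) Take $a=0$ and $\kappa=1$, so that $J(a,\pi)=B(\pi)$.
The second component of $y$ affects neither $h$ nor the motion of $x_t$.
Hence $V_t(y)$ is $\gamma^t$ times a function of $x$ alone.
Some fixed rule $\mu:\mathcal X\to\mathcal C$ is therefore greedy, whatever
declarations accompany it, and it minimizes $B$ by (i).
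Under $\mu$, the process $x_t$ is a finite Markov chain.
Let $N$ be the set of states from which this chain cannot reach $0$.
Let $\pi_0$ follow $\mu$ and, in case (M), declare failure exactly on $N$.
The set $N\cup\{0\}$ is reachable from every state of the finite chain, so its
entrance time $T$ has finite mean.
Only the costs $g$ at times $t\le T$ contribute to $A(\pi_0)$.
Hence $A(\pi_0)\le\bar g\,(1+E\{T\})<\infty$, where $\bar g$ is the largest mean of
$g$ over $\mathcal X\times\mathcal C$. \qed

\section{Proof of Theorem~\ref{t:game}}\label{secB}
By (\ref{e:best}), each $J(\cdot,\pi_b)$ is a real affine function, and $J^*$ is the
pointwise minimum of these functions over $b\in[0,1]$.
Hence $J^*$ is upper semicontinuous and attains a finite maximum $v$.
For all $b\in[0,1]$ and $\pi\in\Pi$,
\begin{equation}\label{e:weak}
J(b,\pi_b)\le v\le J(a^*,\pi)\le F(\pi).
\end{equation}
Taking $\pi=\pi_b$, we see that the slope of $J(\cdot,\pi_b)$ is non-negative if
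$b<a^*$ and non-positive if $b>a^*$.
Therefore some mixture $z$ of $\pi_{a^-}$ and $\pi_{a^+}$ has $F(z)=J(a^*,z)$.
If $0<a^*<1$, take a mixture with slope zero.
If $a^*=0$, take $\pi_{a^+}$, and if $a^*=1$, take $\pi_{a^-}$.

Since $A$ and $B$ are non-negative, for $b=a^\pm$ we have
\[
J(a^*,\pi_b)=J(b,\pi_b)+(a^*-b)\bigl(A(\pi_b)-\kappa B(\pi_b)\bigr)
\le v+\delta\bigl(A(\pi_b)+\kappa B(\pi_b)\bigr).
\]
Averaging with the weights of $z$ gives
\[
F(z)=J(a^*,z)\le v+\delta\bigl(A(z)+\kappa B(z)\bigr)\le v+2\delta F(z).
\]
As $F(z)$ is finite, we get $F(z^*_\delta)\le F(z)\le v/(1-2\delta)$.
Together with (\ref{e:weak}), this proves (\ref{e:key}).

Letting $\delta\to0$ shows that the infimum of $F$ over $\mathcal Z$ is $v$.
It is attained by Lemma~\ref{l:compact}, and no policy in $\Pi$ does better by
(\ref{e:weak}).
This proves (\ref{e:minmax}). \qed

\section{Proofs of Theorems~\ref{t:cost} and \ref{t:policy}}\label{secC}
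\subsection{Proof of Theorem~\ref{t:cost}}
First, we show that the optima exist.
Let $\pi$ be feasible with $A(\pi)<k<\infty$, and apply Theorem~\ref{t:game} with
$\kappa=k/B(\pi)$.
Some $z\in\mathcal Z$ has $F(z)\le F(\pi)=k$, which means that $A(z)\le k$ and
$B(z)\le B(\pi)$.
Thus the infimum of $A$ over the feasible policies, and in case (S) that of
$A/(1-B)$, may be taken over $\{z\in\mathcal Z\mid B(z)\le\epsilon\}$.
This set contains $\pi_0$.
By Lemma~\ref{l:compact}, it is compact and both functions are lower semicontinuous
on it.
Hence the infima are finite and attained.

Second, we identify $c^*$.
For $c>0$, the definition of $F$ gives
\begin{equation}\label{e:iff}
F(\pi)\le\eta\quad\Longleftrightarrow\quad
A(\pi)\le\eta\ \text{ and }\ B(\pi)\le\epsilon.
\end{equation}
The condition in (\ref{e:cstar}) therefore says that $m(\epsilon)\le\eta(\epsilon;c)$.
Hence
\begin{equation}\label{e:eta}
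\eta(\epsilon;c^*(\epsilon))=m(\epsilon).
\end{equation}
This also holds for a threshold with no feasible policy, where both sides are
infinite.

Now let $c=c^*(\epsilon)$ and $\pi^*=\pi^*_{c,\epsilon}$.
A feasible policy attaining $m(\epsilon)$ has $F\le m(\epsilon)$, so
$A(\pi^*)\le F(\pi^*)=v\le m(\epsilon)$.
Conversely, $A(\pi^*)\ge m(\epsilon)$.
This is trivial if $m(\epsilon)=0$, and otherwise $\pi^*$ is feasible by
(\ref{e:iff}).
Thus
\begin{equation}\label{e:value}
A(\pi^*_{c^*(\epsilon),\epsilon})=v=m(\epsilon).
\end{equation}
In case (M), (\ref{e:eta}) and (\ref{e:value}) give (\ref{e:M}).

In case (S), applying (\ref{e:eta}) to each threshold $\epsilon'$ gives
\[
\inf_{\epsilon'\in(0,\epsilon]}c^*(\epsilon')
=\inf\Bigl\{\frac{A(\pi)}{1-\epsilon'}\Bigm|
  \pi\in\Pi,\ B(\pi)\le\epsilon'\le\epsilon\Bigr\}
=\min_{B(\pi)\le\epsilon}\frac{A(\pi)}{1-B(\pi)},
\]
because the best $\epsilon'$ for a given $\pi$ is $B(\pi)>0$.
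The infimum on the left is attained at $\epsilon'=B(\pi)$ for an optimal $\pi$.
Any minimizer $\epsilon^*$ has $c^*(\epsilon^*)<\infty$, so it admits a feasible
policy.
Then (\ref{e:eta}) and (\ref{e:value}) at $\epsilon^*$ give the last equality in
(\ref{e:S}). \qed

\subsection{Proof of Theorem~\ref{t:policy}}
Write $m=m(\epsilon)$.
By (\ref{e:eta}) and (\ref{e:value}), we have $\kappa=m/\epsilon$ and $v=m$.
Hence (\ref{e:key}) gives both upper bounds, and it remains to show that
$\liminf_{\delta\to0}A(z^*_\delta)\ge m$ when $m>0$.
By Lemma~\ref{l:compact}, we can choose $\delta_n\to0$ so that $A(z^*_{\delta_n})$
tends to this lower limit and $z^*_{\delta_n}$ converges to some $z\in\mathcal Z$.
Lower semicontinuity gives $B(z)\le\epsilon$, and therefore
$m\le A(z)\le\lim_nA(z^*_{\delta_n})$. \qed

\end{document}
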